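# Optimal Combination of Linear and Spectral Tests for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding whether $n$ labels depend on Gaussian sensing vectors in $\mathbb R^d$ through a generalized linear model, or are independent of them. Two natural tests use the linear estimator and the eigenvalues of the matrix behind the spectral estimator. We show that an explicit combination of these objects is asymptotically most powerful among *all* tests, and we compute its power. The result holds for $n=O(d)$, in the whole region below the spectral threshold in which weak recovery is impossible. It needs no regularity of the output channel, and it covers any fixed number of indices and a broad class of priors. In the same region, we determine the exact optimal power of streaming algorithms whose number of passes times memory is $o(d^2)$. These algorithms can extract all that the linear estimator contributes, including its interaction with the spectral matrix, but only the first of the eigenvalue statistics. This computational lower bound is unconditional.

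## 1 Introduction

A generalized linear model (GLM) relates a signal $\boldsymbol x\in\mathbb R^d$, with $\|\boldsymbol x\|^2=d$, to labels
$$
y_i\sim p(\cdot\mid\langle \boldsymbol x,\boldsymbol a_i\rangle),\qquad \boldsymbol a_i\sim_{i.i.d.}\mathsf N(\boldsymbol 0,\boldsymbol I_d/d),\qquad i\in\{1,\dots,n\}. \tag{1.1}
$$
Two standard summaries of such data are
$$
\boldsymbol b=\sum_{i=1}^n\mathcal T_L(y_i)\boldsymbol a_i,\qquad \boldsymbol D_n=\sum_{i=1}^n\mathcal T_s(y_i)\boldsymbol a_i\boldsymbol a_i^{\mathsf T}, \tag{1.2}
$$
where $\mathcal T_L,\mathcal T_s$ are preprocessing functions. Up to scaling, $\boldsymbol b$ is the *linear estimator*. The top eigenvector of $\boldsymbol D_n$ is the *spectral estimator*, whose threshold and optimal design were found in [LL20, MM19, LAL19]. Mondelli, Thrampoulidis and Venkataramanan [MTV22] derived the joint law of the two estimators and the best way to combine them.

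In that theory, $\boldsymbol D_n$ contributes nothing below the spectral threshold, and the combination is optimal only among functions of two vectors. We study the subcritical region, where the basic task is to decide whether a signal is present at all.

*Can a combination of linear and spectral statistics be optimal among all procedures?*

For detection, the answer is yes. Let $G\sim\mathsf N(0,1)$ and $Y\sim p(\cdot\mid G)$, where the channel may depend on $d$. Choose
$$
\mathcal T_L(y)=\frac{\mathbb E\{G\mid Y=y\}}{\mathbb E\{G^2\mid Y=y\}},\qquad \mathcal T_s(y)=1-\frac1{\mathbb E\{G^2\mid Y=y\}},
$$
and set
$$
T=-\tfrac12\log|\det(\boldsymbol I_d-\boldsymbol D_n)|+\tfrac12\,\boldsymbol b^{\mathsf T}(\boldsymbol I_d-\boldsymbol D_n)^{-1}\boldsymbol b. \tag{1.3}
$$
The strengths of the linear and spectral parts are
$$
\kappa=\lim\frac n{\sqrt d}\,\mathbb E\big\{\mathbb E\{G\mid Y\}^2\big\},\qquad \lambda=\lim\frac nd\,\mathbb E\big\{\mathbb E\{G^2-1\mid Y\}^2\big\}.
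$$
If $\kappa=\infty$ or $\lambda\ge1$, the signal can be detected with vanishing error. Otherwise, provided that weak recovery is impossible, we prove that $T$ equals the log-likelihood ratio up to a function of the labels and a vanishing error. The optimal power at level $\alpha$ tends to $\Phi(\sigma-z_\alpha)$, where $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and
$$
\sigma^2=-\frac12\log(1-\lambda)+\frac{\kappa^2}{2(1-\lambda)}. \tag{1.4}
$$
The norm of the best linear estimator gives only $\kappa^2/2$. Thus, the spectral matrix amplifies the linear contribution by the factor $1/(1-\lambda)$.

We also solve the problem under a memory constraint. If the number of passes over the data times the number of bits of memory is $o(d^2)$, the optimal power tends to $\Phi(\sigma_0-z_\alpha)$, where
$$
\sigma_0^2=\frac\lambda2+\frac{\kappa^2}{2(1-\lambda)}. \tag{1.5}
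$$
Both results are proved for multi-index models, which include neural networks with a fixed number of first-layer units.

For GLMs in the proportional regime, earlier work has concentrated on thresholds and estimation errors. The second moment method is used in [MM19], the mutual information is computed in [BKM+19], low-degree bounds are given in [DPLB24], and multi-index thresholds are studied in [TDD+24, KMP26]. The scale on which $\kappa$ is finite is the classical detection boundary for dense linear regression [ITV10]. Exact power and log-normal likelihood ratios are known for spiked matrices [OMH13, Dob17, EJ18, CL19, EKJ20, BM22, OWD26] and for the symmetric perceptron [ALS21]. We are not aware of such a result for general output channels.

On the computational side, Moitra and Wein [MW25] obtain the exact power of efficient tests in the spiked Wigner model, assuming a strengthened low-degree conjecture. Unconditional memory bounds for planted problems [DH24, GHPS26, MST26] concern orders of magnitude rather than exact power.

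Several ideas in our proofs are borrowed. Restricting a second moment to the event that posterior samples are nearly orthogonal is due to Mossel, Sly and Sohn [MSS25], who treat sparse graphs. Matching it against explicit statistics is small subgraph conditioning [Jan95]. The joint appearance of cycles and paths at field strength $d^{-1/4}$ was found for spin glasses by Dey and Wu [DW23]. Our treatment of the determinant follows the strategy of [BCG22]. The memory bound adapts the anti-concentration principle behind lower bounds for the gap-Hamming problem [CR12, Vid12].

Section 2 introduces the model, Section 3 states the results, and Section 4 works out an example. The three theorems are proved in Section 5, and the remaining statements in the appendices.

## 2 Preliminaries

### 2.1 Notation and Definitions

Vectors, matrices and tensors carry the Euclidean inner product and norm $\|\cdot\|$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. We write ${\rm He}_k$ for the $k$-th Hermite tensor, so ${\rm He}_1(\boldsymbol g)=\boldsymbol g$ and ${\rm He}_2(\boldsymbol g)=\boldsymbol g\boldsymbol g^{\mathsf T}-\boldsymbol I$. Two sequences of laws are *mutually contiguous* if they have the same sequences of events of vanishing probability. The *iterated limit* means $d\to\infty$ followed by $N\to\infty$.

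### 2.2 Generalized Linear Model

Fix $r\ge1$. The signal is a matrix $\boldsymbol X\in\mathbb R^{d\times r}$ with $\boldsymbol X^{\mathsf T}\boldsymbol X=d\boldsymbol I_r$, drawn from a prior $\pi_d$. The rows $\boldsymbol a_i$ of $\boldsymbol A\in\mathbb R^{n\times d}$ are as in (1.1), and $y_i\sim p_d(\cdot\mid \boldsymbol X^{\mathsf T}\boldsymbol a_i)$. Here $p_d$ is an arbitrary Markov kernel into a Euclidean space, so noiseless channels are allowed.

Let $\mathbb P$ be the law of $(\boldsymbol A,\boldsymbol y)$. Under the null hypothesis $\mathbb Q$, the marginals of $\boldsymbol A$ and $\boldsymbol y$ are the same, but they are independent. A test $\phi\in[0,1]$ has *level* $\mathbb E_{\mathbb Q}\phi$ and *power* $\mathbb E_{\mathbb P}\phi$.

For $G\sim\mathsf N(\boldsymbol 0,\boldsymbol I_r)$ and $Y\sim p_d(\cdot\mid G)$, put
$$
\boldsymbol m(y)=\mathbb E\{G\mid Y=y\},\qquad \boldsymbol Z(y)=\mathbb E\{GG^{\mathsf T}-\boldsymbol I_r\mid Y=y\}.
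$$
Both have mean zero. Define a matrix and a self-adjoint operator on $\mathbb R^{r\times r}$ by
$$
\boldsymbol K_d=\frac n{\sqrt d}\,\mathbb E\{\boldsymbol m(Y)\boldsymbol m(Y)^{\mathsf T}\},\qquad \mathcal F_d\boldsymbol\Gamma=\frac nd\,\mathbb E\{\boldsymbol Z(Y)\boldsymbol\Gamma\boldsymbol Z(Y)\}.
$$
For two signals, write $\boldsymbol R=\boldsymbol X^{\mathsf T}\boldsymbol X'/d$. We use two assumptions.

**(A1)** As $d\to\infty$, we have $n\to\infty$, $n=O(d)$, $\boldsymbol K_d\to\boldsymbol K$ and $\mathcal F_d\to\mathcal F$. We set $\lambda=\|\mathcal F\|_{\rm op}$.

**(A2)** For independent $\boldsymbol X,\boldsymbol X'\sim\pi_d$, the matrix $\sqrt d\boldsymbol R$ converges in law to a standard Gaussian matrix. For each $\theta<1$ there are $\epsilon,C>0$ such that $\Pr(\|\boldsymbol R\|\ge u)\le Ce^{-\theta du^2/2}$ for all $u\in[0,\epsilon]$.

Assumption (A2) holds for the uniform prior. It also holds for $\boldsymbol X=\sqrt d\,\boldsymbol\Theta(\boldsymbol\Theta^{\mathsf T}\boldsymbol\Theta)^{-1/2}$, where $\boldsymbol\Theta$ has i.i.d. centered sub-Gaussian rows with identity covariance, conditioned on the high-probability event $\|\boldsymbol\Theta^{\mathsf T}\boldsymbol\Theta/d-\boldsymbol I\|\le d^{-1/4}$. Indeed, each unit linear functional of $\boldsymbol\Theta^{\mathsf T}\boldsymbol\Theta'$ is a sum of i.i.d. centered sub-exponential variables of variance one. The central limit theorem and Bernstein's inequality on a finite net then give (A2). Binary and Gauss–Bernoulli signals are examples.

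**Definition 2.1.** *Weak recovery is impossible* if $\sup_{\boldsymbol u}\mathbb E\|\boldsymbol X^{\mathsf T}\boldsymbol u\|^2/d\to0$, where the supremum is over all estimators $\boldsymbol u(\boldsymbol A,\boldsymbol y)$ with values in the unit ball of $\mathbb R^d$.

Equivalently, $\mathbb E\|\boldsymbol R\|^2\to0$ for two independent samples from the posterior. To see this, let $\boldsymbol\Sigma=\mathbb E\{\boldsymbol X\boldsymbol X^{\mathsf T}\mid\boldsymbol A,\boldsymbol y\}/d$. The supremum equals $\mathbb E\|\boldsymbol\Sigma\|_{\rm op}$, while $\mathbb E\|\boldsymbol R\|^2=\mathbb E\|\boldsymbol\Sigma\|^2$ and $\|\boldsymbol\Sigma\|_{\rm op}^2\le\|\boldsymbol\Sigma\|^2\le r\|\boldsymbol\Sigma\|_{\rm op}$.

### 2.3 Linear and Spectral Statistics

Write $\boldsymbol m_i=\boldsymbol m(y_i)$ and $\boldsymbol Z_i=\boldsymbol Z(y_i)$. Stack the $\boldsymbol m_i$ into $\boldsymbol m\in\mathbb R^{nr}$, and let
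$$
\boldsymbol Z={\rm diag}(\boldsymbol Z_1,\dots,\boldsymbol Z_n),\qquad \boldsymbol W=(\boldsymbol A\boldsymbol A^{\mathsf T}-\boldsymbol I_n)\otimes\boldsymbol I_r.
$$
The matrix $\boldsymbol Z\boldsymbol W$ is the linearized message passing operator of [MKLZ22]. Our *spectral* and *linear* statistics are
$$
S_k=\frac1{2k}{\rm tr}(\boldsymbol Z\boldsymbol W)^k\quad(k\ge1),\qquad L_k=\frac12\boldsymbol m^{\mathsf T}\boldsymbol W(\boldsymbol Z\boldsymbol W)^k\boldsymbol m\quad(k\ge0).
$$
For $r=1$, $2L_0=\|\boldsymbol A^{\mathsf T}\boldsymbol m\|^2-\|\boldsymbol m\|^2$ is the centered squared norm of the best linear estimator.

A hat denotes centering under the null given the labels, e.g., $\hat S_k=S_k-\mathbb E_{\mathbb Q}\{S_k\mid\boldsymbol y\}$. Let
$$
T_N=\sum_{k=1}^NS_k+\sum_{k=0}^NL_k.
$$
The *test based on* a statistic rejects when that statistic exceeds its conditional $(1-\alpha)$-quantile under $\mathbb Q$ given $\boldsymbol y$. This quantile can be simulated by redrawing $\boldsymbol A$.

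## 3 Main Results

Define
$$
\nu_k=\frac{{\rm tr}\,\mathcal F^k}{2k},\qquad \omega_k=\frac12\langle\boldsymbol K,\mathcal F^k\boldsymbol K\rangle,\qquad \sigma_N^2=\sum_{k=1}^N\nu_k+\sum_{k=0}^N\omega_k\quad (N\ge1).
$$
These numbers are non-negative, since ${\rm tr}\,\mathcal F_d^k=(n/d)^k\,\mathbb E({\rm tr}\,\boldsymbol Z_1\cdots\boldsymbol Z_k)^2$ and $\mathcal F$ preserves positive semidefiniteness. If $\lambda<1$, then $\sigma_N^2$ increases to
$$
\sigma^2=-\frac12\log\det({\rm Id}-\mathcal F)+\frac12\langle\boldsymbol K,({\rm Id}-\mathcal F)^{-1}\boldsymbol K\rangle. \tag{3.1}
$$
If $\lambda\ge1$, then $\sigma_N\to\infty$. When a limiting variance below is zero, the corresponding test is replaced by the constant $\alpha$.

### 3.1 Joint Distribution of Linear and Spectral Statistics

**Theorem 1 (Joint distribution).** *Assume (A1), and let the prior be arbitrary. The statistics $(\hat S_k)_{k\ge1}$ and $(\hat L_k)_{k\ge0}$ converge jointly to independent Gaussian variables with variances $\nu_k$ and $\omega_k$. Their means are zero under $\mathbb Q$, and equal to their variances under $\mathbb P$. More precisely, every mixed moment, conditional on $\boldsymbol y$, converges in probability to the corresponding Gaussian moment.*

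Hence, the test based on $T_N$ has limiting power $\Phi(\sigma_N-z_\alpha)$ against every sequence of signals.

**Remark 3.1 (When is detection easy?).** If $\lambda\ge1$, Theorem 1 gives tests with vanishing errors. The same is true if $\|\boldsymbol K_d\|\to\infty$: by discarding samples, we can give $\|\boldsymbol K\|$ any large finite value. Thus, up to passing to subsequences, the convergence required in (A1) excludes no non-trivial case with $n=O(d)$.

### 3.2 Optimal Combination

Let $\Lambda$ be the density, with respect to $\mathbb Q$, of the absolutely continuous part of $\mathbb P$.

**Theorem 2 (Optimality among all tests).** *Assume (A1)–(A2), that $\lambda<1$, and that weak recovery is impossible. Then:*

1. *$\mathbb P$ and $\mathbb Q$ are mutually contiguous. Under either law, $\log\Lambda-\hat T_N+\sigma^2/2\to0$ in probability in the iterated limit.*
2. *$\log\Lambda$ converges in law to $\mathsf N(-\sigma^2/2,\sigma^2)$ under $\mathbb Q$ and to $\mathsf N(\sigma^2/2,\sigma^2)$ under $\mathbb P$.*
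3. *Every test of level $\alpha+o(1)$ has power at most $\Phi(\sigma-z_\alpha)+o(1)$. The test based on $T_N$ attains this value in the iterated limit.*

The prior and the conditional moments of $G$ of order three and higher therefore matter only in deciding whether recovery is possible. They affect neither the optimal test nor its power. We do not assume that $\mathbb E_{\mathbb Q}\Lambda^2$ is bounded.

### 3.3 A Special Case: One Index

For $r=1$ we have $\boldsymbol K=\kappa$ and $\mathcal F=\lambda$, so (3.1) becomes (1.4). The series defining the test can then be summed.

**Corollary 3.1 (Closed form).** *In the setting of Theorem 2, let $r=1$ and define $T$ by (1.3). There are functions $c_d$ such that $\log\Lambda-T+c_d(\boldsymbol y)\to0$ in probability under $\mathbb P$ and $\mathbb Q$. The test based on $T$ has limiting power $\Phi(\sigma-z_\alpha)$.*

No boundedness of $\mathcal T_s$ or $\mathcal T_L$ is required. The proof is in Appendix A.

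The range of Theorem 2 is sharp. Fix a channel with $\mathbb E\{G\mid Y\}=0$ and with $Y$ not independent of $G$, and take $n=\lfloor\delta d\rfloor$. Let $\delta_{\rm s}=1/\mathbb E\{Z(Y)^2\}$ be the spectral threshold. Let $\delta_{\rm rec}$ be the supremum of the $\delta\ge0$ for which weak recovery is impossible.

**Corollary 3.2 (Contiguity threshold).** *Assume (A2) and $r=1$. Then $\mathbb P$ and $\mathbb Q$ are mutually contiguous if $0<\delta<\min(\delta_{\rm rec},\delta_{\rm s})$, and they are not if $\delta>\min(\delta_{\rm rec},\delta_{\rm s})$.*

*Proof.* The first claim is Theorem 2, and the case $\delta>\delta_{\rm s}$ follows from Theorem 1.

Suppose that $\delta_{\rm rec}<\delta'<\delta$. Along a subsequence, a unit vector $\boldsymbol u$ computed from the first $\lfloor\delta'd\rfloor$ samples has overlap $q=\langle\boldsymbol u,\boldsymbol x\rangle/\sqrt d$ with $\Pr(|q|\ge\epsilon)\ge\epsilon$ for some $\epsilon>0$. By completeness of the Hermite polynomials, $\zeta(Y)=\mathbb E\{{\rm He}_k(G)\mid Y\}$ is non-zero for some $k\ge1$.

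Average $\zeta(y_i){\rm He}_k(\sqrt d\langle\boldsymbol a_i,\boldsymbol u\rangle)$ over the remaining samples. By Chebyshev's inequality, the result is $o(1)$ under $\mathbb Q$ and $q^k\mathbb E\zeta^2+o(1)$ under $\mathbb P$, in probability. This rules out contiguity. ∎

In the setting of [MM19], the spectral estimator shows that $\delta_{\rm rec}\le\delta_{\rm s}$. The contiguity and weak recovery thresholds then coincide.

### 3.4 Optimal Combination with Limited Memory

A *streaming algorithm* makes $\mathsf p$ passes over $(\boldsymbol a_1,y_1),\dots,(\boldsymbol a_n,y_n)$ and keeps $\mathsf s$ bits between samples. Its updates are arbitrary measurable functions of the state, the current sample, the time and a random seed. Its output is a function of the final state and the seed. Set
$$
\sigma_0^2=\nu_1+\sum_{k\ge0}\omega_k=\frac12{\rm tr}\,\mathcal F+\frac12\langle\boldsymbol K,({\rm Id}-\mathcal F)^{-1}\boldsymbol K\rangle.
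$$

**Theorem 3 (Optimality among streaming tests).** *In the setting of Theorem 2, every streaming test with $\mathsf{ps}=o(d^2)$ and level $\alpha+o(1)$ has power at most $\Phi(\sigma_0-z_\alpha)+o(1)$. For each $\epsilon>0$, this value is attained within $\epsilon$ using $O_\epsilon(1)$ passes and $O_\epsilon(d\log d)$ bits.*

Since $\nu_2>0$ whenever $\mathcal F\ne0$, the memory constraint strictly reduces the power as soon as there is any spectral information.

**Remark 3.2 (What happens if recovery is possible while $\lambda<1$?).** Theorem 1 still gives the power of our tests, but an exhaustive search may do better. We do not prove the impossibility part of Theorem 3 in this region. The next statement, proved in Appendix B, provides the kind of evidence used in [MW25] that $\sigma$ still governs efficient tests there.

**Proposition 3.3.** *Assume (A1)–(A2) and $\lambda<1$. Let $D\to\infty$ with $D=o(d)$. The supremum of $\mathbb E_{\mathbb P}f/(\mathbb E_{\mathbb Q}f^2)^{1/2}$, over polynomials $f$ of degree at most $D$ in $\boldsymbol A$ with square-integrable coefficients depending on $\boldsymbol y$, tends to $e^{\sigma^2/2}$.*

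## 4 An Example

The recovery hypothesis can be checked with any available tool. The following sufficient condition is a variant of the second moment argument of [MM19], and it is proved in Appendix B.

**Lemma 4.1.** *Let $r=1$ and let the prior be uniform. Weak recovery is impossible if $n=o(d)$. It is also impossible if $n/d\to\delta<1/2$ and $\mathbb E\{{\rm He}_k(G)\mid Y\}\to0$ in $L^2$ for every odd $k$.*

In particular, for a fixed channel with $\mathbb E\{G\mid Y\}\not\equiv0$, the critical sample size is $n\asymp\sqrt d$, and the test based on $L_0$ is optimal there.

For a case in which both parts matter, take phase retrieval with a small offset,
$$
y_i=(\langle\boldsymbol x,\boldsymbol a_i\rangle+h)^2,\qquad h=\theta d^{-1/4},
$$
with a uniform signal and $n/d\to\delta<1/2$. Given $Y$, the two values $G+h=\pm\sqrt Y$ have odds $e^{2h\sqrt Y}$. Hence, Lemma 4.1 applies, and
$$
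m(y)=\sqrt y\tanh(h\sqrt y)-h=h(y-1)+O(|h|^3y^2).
$$
This gives $\lambda=2\delta$ and $\kappa=2\delta\theta^2$. The table evaluates our formulas at $\delta=0.45$, $\theta=1$ and $\alpha=0.05$.

| Test | Squared mean shift | Limiting power |
|---|---|---|
| Norm of the linear estimator | $\kappa^2/2$ | 0.16 |
| Eigenvalue statistics | $-\frac12\log(1-\lambda)$ | 0.28 |
| Sum of these two | $\kappa^2/2-\frac12\log(1-\lambda)$ | 0.35 |
| Best streaming test | (1.5) | 0.68 |
| Best test, based on (1.3) | (1.4) | 0.74 |

For noiseless phase retrieval ($\theta=0$), we get $\sigma^2=-\frac12\log(1-2\delta)$ and $\sigma_0^2=\delta$. As $\delta\uparrow1/2$, the optimal power tends to one, whereas the power of streaming tests stays bounded away from one.

## 5 Proofs of Theorems 1–3

### 5.1 Proof Sketch

The exponential of the generating function of $(S_k,L_k)$ is a Gaussian integral over an auxiliary signal. Integrating out $\boldsymbol A$ first expresses its moments through the overlaps of finitely many auxiliary signals. These overlaps are asymptotically Gaussian, which yields Theorem 1 without enumerating graphs.

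For Theorem 2, the impossibility of recovery lets us keep only small overlaps in the second moment of $\Lambda$. The result is $e^{\sigma^2}$, and the statistics of Theorem 1 already account for all of it.

For Theorem 3, we expand the factor of $\Lambda$ involving $(S_k)_{k\ge2}$ into multilinear forms in blocks of samples. Conditioning on $o(d^2)$ bits of memory states barely reduces the variance of these forms. Their conditional means must therefore vanish.

### 5.2 Proof of Theorem 1

**Step 1: Fixing the labels.** Let $w_{i,k}=\mathbb E\{(1+\|G\|)^k\mid Y=y_i\}$ and $\bar{\boldsymbol Z}=d^{-1/2}\sum_i\boldsymbol Z_i$. Call a deterministic sequence of label vectors *regular* if, for all $\boldsymbol\Gamma$ and $k$,
$$
\frac1{\sqrt d}\sum_i\boldsymbol m_i\boldsymbol m_i^{\mathsf T}\to\boldsymbol K,\quad \frac1d\sum_i\boldsymbol Z_i\boldsymbol\Gamma\boldsymbol Z_i\to\mathcal F\boldsymbol\Gamma,\quad \bar{\boldsymbol Z}=O(1),\quad \frac1d\sum_iw_{i,k}=O(1). \tag{5.1}
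$$
These properties hold in probability, by the Chebyshev and Markov inequalities. For the first one, note that
$$
\tfrac nd\mathbb E\|\boldsymbol m(Y)\|^4\le\big(\tfrac nd\mathbb E\|\boldsymbol m(Y)\|^2\big)^{1/2}\big(\tfrac nd\mathbb E\|G\|^6\big)^{1/2}\to0.
$$
Thus, (5.1) holds uniformly on sets of probability arbitrarily close to one, and we may fix a regular sequence. Passing to a subsequence, we assume that $\bar{\boldsymbol Z}$ converges. Under $\mathbb P$ we also fix $\boldsymbol X$, which is independent of $\boldsymbol y$. The rows of $\boldsymbol A$ are then independent under both laws.

**Step 2: A Gaussian identity.** Let $\varrho_{\boldsymbol\mu,\boldsymbol\Theta}$ be the density of $\mathsf N(\boldsymbol\mu,\boldsymbol I+\boldsymbol\Theta)$ with respect to $\mathsf N(\boldsymbol 0,\boldsymbol I)$. If $\boldsymbol g\sim\mathsf N(\boldsymbol 0,\boldsymbol I+\boldsymbol\Delta)$ and $\boldsymbol\Theta$ is small, completing the square gives
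$$
\log\mathbb E\varrho_{\boldsymbol\mu,\boldsymbol\Theta}(\boldsymbol g)=-\tfrac12\log\det(\boldsymbol I-\boldsymbol\Theta\boldsymbol\Delta)+\tfrac12\boldsymbol\mu^{\mathsf T}\boldsymbol\Delta(\boldsymbol I-\boldsymbol\Theta\boldsymbol\Delta)^{-1}\boldsymbol\mu. \tag{5.2}
$$
We use (5.2) as an identity of formal power series, and all limits of series are coefficientwise. Every coefficient is a polynomial in Gaussian variables, so expectations may be interchanged.

Let $\boldsymbol U\in\mathbb R^{d\times r}$ be an independent standard Gaussian matrix. Given $\boldsymbol A$, the vector $(\boldsymbol U^{\mathsf T}\boldsymbol a_i)_{i\le n}$ has covariance $\boldsymbol I+\boldsymbol W$. By (5.2),
$$
\mathcal Z(s,t):=\exp\Big(\sum_{k\ge1}t^kS_k+s^2\sum_{k\ge0}t^kL_k\Big)=\mathbb E_{\boldsymbol U}\prod_i\varrho_{s\boldsymbol m_i,t\boldsymbol Z_i}(\boldsymbol U^{\mathsf T}\boldsymbol a_i).
$$
Take $p$ independent copies $\mathbf U=[\boldsymbol U_1,\dots,\boldsymbol U_p]$ and formal variables $(s_u,t_u)_{u\le p}$. Put $\boldsymbol\mu_i=(s_u\boldsymbol m_i)_{u\le p}$, $\boldsymbol\Theta_i={\rm diag}(t_u\boldsymbol Z_i)_{u\le p}$ and $F_i=\varrho_{\boldsymbol\mu_i,\boldsymbol\Theta_i}$. Then
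$$
\mathbb E\prod_{u\le p}\mathcal Z(s_u,t_u)=\mathbb E_{\mathbf U}\exp\sum_i\log\mathbb E_{\boldsymbol a_i}F_i(\mathbf U^{\mathsf T}\boldsymbol a_i). \tag{5.3}
$$

**Step 3: One row.** Let $\boldsymbol\Delta=\mathbf U^{\mathsf T}\mathbf U/d-\boldsymbol I$ and $\boldsymbol\Delta_0=\mathbf U^{\mathsf T}\boldsymbol X/d$. Their entries are $O(d^{-1/2})$ in every $L^q$. The coefficients below are fixed polynomials in these entries and in conditional moments of $G$ given $y_i$.

Call a monomial *negligible* if it has degree at least three in $(\boldsymbol\Delta,\boldsymbol\Delta_0)$, or has degree two and contains an entry of $\boldsymbol m_i$. Its sum over $i$ tends to zero in every $L^q$. This follows from (5.1), since Cauchy–Schwarz gives $d^{-1}\sum_i\|\boldsymbol m_i\|w_{i,k}\to0$. We write $\simeq$ for equality up to negligible monomials.

Under $\mathbb Q$, identity (5.2) yields
$$
\log\mathbb E_{\mathbb Q}F_i\simeq\tfrac12{\rm tr}(\boldsymbol\Theta_i\boldsymbol\Delta)+\tfrac14{\rm tr}\big((\boldsymbol\Theta_i\boldsymbol\Delta)^2\big)+\tfrac12\boldsymbol\mu_i^{\mathsf T}\boldsymbol\Delta\boldsymbol\mu_i. \tag{5.4}
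$$
Under $\mathbb P$, only the law of $\boldsymbol X^{\mathsf T}\boldsymbol a_i$ changes. Expanding $\mathbb E_{\mathbb Q}\{F_i\mid\boldsymbol X^{\mathsf T}\boldsymbol a_i\}$ in Hermite polynomials gives
$$
\mathbb E_{\mathbb P}F_i=\sum_{k\ge0}\frac1{k!}\Big\langle\boldsymbol\Delta_0^{\otimes k}\,\mathbb E\{{\rm He}_k(G)\mid Y=y_i\},\ \mathbb E_{\mathbb Q}\nabla^kF_i\Big\rangle,
$$
which is a finite sum for each coefficient. At $\boldsymbol\Delta=\boldsymbol 0$ we have $\mathbb E_{\mathbb Q}\nabla F_i=\boldsymbol\mu_i$ and $\mathbb E_{\mathbb Q}\nabla^2F_i=\boldsymbol\Theta_i+\boldsymbol\mu_i\boldsymbol\mu_i^{\mathsf T}$. Therefore,
$$
\log\mathbb E_{\mathbb P}F_i\simeq\log\mathbb E_{\mathbb Q}F_i+\langle\boldsymbol\Delta_0\boldsymbol m_i,\boldsymbol\mu_i\rangle+\tfrac12\langle\boldsymbol\Delta_0\boldsymbol Z_i\boldsymbol\Delta_0^{\mathsf T},\boldsymbol\Theta_i\rangle. \tag{5.5}
$$

**Step 4: The limit.** Let $\boldsymbol\Gamma_{uv}$ and $\boldsymbol\Gamma_{u0}$ be the $r\times r$ blocks of $\sqrt d\boldsymbol\Delta$ and $\sqrt d\boldsymbol\Delta_0$. Define
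$$
q_{s,t}(\boldsymbol\Gamma)=s\langle\boldsymbol K,\boldsymbol\Gamma\rangle+\tfrac t2\langle\boldsymbol\Gamma,\mathcal F\boldsymbol\Gamma\rangle.
$$
By (5.1) and (5.4), the exponent in (5.3) under $\mathbb Q$ is
$$
\frac12\sum_u\Big(t_u\langle\bar{\boldsymbol Z},\boldsymbol\Gamma_{uu}\rangle+q_{s_u^2,t_u^2}(\boldsymbol\Gamma_{uu})\Big)+\sum_{u<v}q_{s_us_v,t_ut_v}(\boldsymbol\Gamma_{uv})+o(1).
$$
Under $\mathbb P$, (5.5) adds $\sum_uq_{s_u,t_u}(\boldsymbol\Gamma_{u0})$.

These blocks converge, with all moments, to independent Gaussian matrices. The blocks $\boldsymbol\Gamma_{uv}$, $u<v$, and $\boldsymbol\Gamma_{u0}$ become standard. The blocks $\boldsymbol\Gamma_{uu}$ become symmetric with density proportional to $e^{-\|\boldsymbol\Gamma\|^2/4}$. For a standard Gaussian matrix,
$$
\log\mathbb E e^{q_{s,t}(\boldsymbol\Gamma)}=C(s,t):=\sum_{k\ge1}\nu_kt^k+s^2\sum_{k\ge0}\omega_kt^k. \tag{5.6}
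$$
Integrating a diagonal block gives $\exp\{B(s,t)+\frac12C(s^2,t^2)\}$. Here, with $\mathcal G_t={\rm Id}-t^2\mathcal F$ and $\det_{\rm sym}$ the determinant on symmetric matrices,
$$
B(s,t)=\tfrac14\log\det\mathcal G_t-\tfrac12\log{\det}_{\rm sym}\mathcal G_t+\tfrac{t^2}4\langle\bar{\boldsymbol Z},\mathcal G_t^{-1}\bar{\boldsymbol Z}\rangle+\tfrac{s^2t}2\langle\bar{\boldsymbol Z},\mathcal G_t^{-1}\boldsymbol K\rangle. \tag{5.7}
$$

Let $\xi_k,\xi_k'$ be i.i.d. standard normal, and set
$$
\mathcal N(s,t)=\sum_{k\ge1} t^k\sqrt{\nu_k}\,\xi_k+s^2\sum_{k\ge0} t^k\sqrt{\omega_k}\,\xi_k'.
$$
Its covariance is $C(ss',tt')$. We have thus shown that the mixed moments of the coefficients of $\mathcal Z$ converge to those of $e^{B+\mathcal N}$ under $\mathbb Q$, and to those of $e^{B+C+\mathcal N}$ under $\mathbb P$. Since $S_k$ and $L_k$ are polynomials in these coefficients, the theorem follows. The argument also shows that their conditional null means are the coefficients of $B$, up to $o(1)$. ∎

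### 5.3 Proof of Theorem 2

**Step 1: Smoothing.** For $\rho\in(0,1)$, replace $\boldsymbol A$ by $\rho\boldsymbol A+\sqrt{1-\rho^2}\boldsymbol A'$, where $\boldsymbol A'$ is an independent copy. This preserves $\mathbb Q$ and turns $\mathbb P$ into the law $\mathbb P^\rho$ of another GLM, whose $k$-th conditional Hermite moment is multiplied by $\rho^k$.

Let $\rho=\rho_d\to1$ be arbitrary. Weak recovery remains impossible, and (A1) holds with the same limits. The statistics of the new model differ from $S_k,L_k$ by fixed powers of $\rho$. Hence, Theorem 1 holds under $\mathbb P^\rho$ for the original statistics.

The smoothed pair $(G,Y)$ has a density $\ell$ with respect to the product of its marginals. It is square integrable, being a conditional expectation of the Mehler kernel. The likelihood ratio is
$$
\Lambda_\rho=\mathbb E_{\boldsymbol X}\prod_i\ell(\boldsymbol X^{\mathsf T}\boldsymbol a_i,y_i).
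$$
Let $\boldsymbol\zeta_k=\mathbb E\{{\rm He}_k(G)\mid Y\}/\sqrt{k!}$ for the original channel, so that $\mathbb E\|\boldsymbol\zeta_k\|^2\le r^k$. The Hermite expansion of $\ell$ gives
$$
\mathbb E_{\mathbb Q}\{\ell(\boldsymbol X^{\mathsf T}\boldsymbol a,y)\ell(\boldsymbol X'^{\mathsf T}\boldsymbol a,y)\}=\Psi(\rho^2\boldsymbol R),\qquad \Psi(\boldsymbol R)=\sum_{k\ge0}\mathbb E\langle\boldsymbol\zeta_k,\boldsymbol R^{\otimes k}\boldsymbol\zeta_k\rangle. \tag{5.8}
$$
For $\|\boldsymbol R\|\le1/(2r)$ and $\boldsymbol\Gamma=\sqrt d\boldsymbol R$, it follows that
$$
n(\Psi(\boldsymbol R)-1)=\langle\boldsymbol K_d,\boldsymbol\Gamma\rangle+\tfrac12\langle\boldsymbol\Gamma,\mathcal F_d\boldsymbol\Gamma\rangle+O(\|\boldsymbol R\|\,\|\boldsymbol\Gamma\|^2). \tag{5.9}
$$

**Step 2: A restricted second moment.** Choose $\epsilon_d\to0$ such that $\mathbb E\|\boldsymbol R\|^2\le\epsilon_d^4$ for two posterior samples in the smoothed model. Let $\chi(\boldsymbol A,\boldsymbol y)$ be the posterior probability that $\|\boldsymbol R\|\le\epsilon_d$. By Markov's inequality, the event $\mathcal E=\{\chi\ge1-\epsilon_d\}$ satisfies $\mathbb P^\rho(\mathcal E)\ge1-\epsilon_d$.

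Bayes' formula and (5.8) give
$$
(1-\epsilon_d)\,\mathbb E_{\mathbb Q}\{\Lambda_\rho^2\mathbf 1_{\mathcal E}\}\le\mathbb E_{\mathbb Q}\{\Lambda_\rho^2\chi\}=\mathbb E_{\pi_d\otimes\pi_d}\big\{\Psi(\rho^2\boldsymbol R)^n\,\mathbf 1_{\{\|\boldsymbol R\|\le\epsilon_d\}}\big\}.
$$
Fix $\theta\in(\lambda,1)$. By (5.9), the last integrand is eventually at most a constant times $e^{\theta\|\boldsymbol\Gamma\|^2/2}\mathbf 1_{\{\|\boldsymbol R\|\le\epsilon_d\}}$. This bound is uniformly integrable by (A2). Using (5.6), we conclude that
$$
\limsup_d\,\mathbb E_{\mathbb Q}\{\Lambda_\rho^2\mathbf 1_{\mathcal E}\}\le e^{C(1,1)}=e^{\sigma^2}. \tag{5.10}
$$

**Step 3: Matching.** Let $F=\min(e^{\hat T_N-\sigma_N^2/2},c)$ for a constant $c$, and let $\Lambda_N=e^{\sigma_N\xi-\sigma_N^2/2}$ with $\xi$ standard normal. Write
$$
\mathbb E_{\mathbb Q}(\Lambda_\rho\mathbf 1_{\mathcal E}-F)^2=\mathbb E_{\mathbb Q}\{\Lambda_\rho^2\mathbf 1_{\mathcal E}\}-2\mathbb E_{\mathbb P^\rho}\{F\mathbf 1_{\mathcal E}\}+\mathbb E_{\mathbb Q}F^2.
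$$
By (5.10) and Theorem 1, the limit superior is at most
$$
\eta(N,c)^2:=e^{\sigma^2}-e^{\sigma_N^2}+\mathbb E(\Lambda_N-c)_+^2.
$$
Since $\mathbb P^\rho(\mathcal E^c)\to0$, the total variation norm of $\mathbb P^\rho-F\mathbb Q$ is at most $\eta(N,c)+o(1)$.

For fixed $d$, $\mathbb P^\rho$ converges weakly to $\mathbb P$ as $\rho\to1$, and the total variation norm is weakly lower semicontinuous. Taking $\rho_d\to1$ fast enough gives
$$
\limsup_d\|\mathbb P-F\mathbb Q\|_{\rm TV}\le\eta(N,c).
$$
The right side vanishes as $N,c\to\infty$. Thus, the singular part of $\mathbb P$ has vanishing mass, $\Lambda$ is uniformly integrable under $\mathbb Q$, and the approximation in part 1 holds under $\mathbb Q$.

The limit of $\Lambda$ is positive with mean one. Le Cam's first and third lemmas now give parts 1 and 2. The bound in part 3 follows by optimizing over $c\ge0$ in
$$
\mathbb E_{\mathbb Q}\{\phi\Lambda\}\le c\,\mathbb E_{\mathbb Q}\phi+\mathbb E_{\mathbb Q}(\Lambda-c)_+, \tag{5.11}
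$$
and it is attained by Theorem 1. ∎

### 5.4 Proof of Theorem 3

A vector in $\mathbb R^{nr}$ can be multiplied by $\boldsymbol W$ in two passes, storing $O(d)$ numbers. The centering terms are given by (5.7). Hence,
$$
\Xi_N=\hat S_1+\sum_{k=0}^N\hat L_k-\sigma_0^2/2
$$
can be computed, up to an error vanishing in probability, in $O(N)$ passes with $O_N(\log d)$ bits per number. Thresholding it proves achievability, by Theorem 1.

For the impossibility part we work under $\mathbb Q$. Let $H_k$ be the coefficient of $w^k$ in
$$
\exp\sum_{l\ge2}\big(w^l\hat S_l-w^{2l}\nu_l/2\big). \tag{5.12}
$$
From now on, $\boldsymbol X$ denotes an auxiliary signal with the uniform law. Define
$$
f_i(\boldsymbol X)=\tfrac12\big\langle\boldsymbol X\boldsymbol Z_i\boldsymbol X^{\mathsf T}-({\rm tr}\,\boldsymbol Z_i)\boldsymbol I_d,\ \boldsymbol a_i\boldsymbol a_i^{\mathsf T}\big\rangle,\qquad M_k=\mathbb E_{\boldsymbol X}\sum_{|I|=k}\prod_{i\in I}f_i(\boldsymbol X),
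$$
where $I$ ranges over subsets of $\{1,\dots,n\}$.

**Lemma 5.1.** *For each $k\ge1$, $\mathbb E_{\mathbb Q}\{(M_k-H_k)^2\mid\boldsymbol y\}\to0$ in probability.*

*Proof.* Fix regular labels and put $C_2(w)=\sum_{l\ge2}\nu_lw^l$. We have $\mathbb Ef_i=0$ and
$$
\mathbb E\{f_i(\boldsymbol X)f_i(\boldsymbol X')\}=\tfrac12\langle\boldsymbol R,\boldsymbol Z_i\boldsymbol R\boldsymbol Z_i\rangle-\frac{({\rm tr}\,\boldsymbol Z_i)^2}{2d}.
$$
The sum over $i$ is $q_{0,1}(\sqrt d\boldsymbol R)-\nu_1+o(1)$, and the sums of higher powers vanish, in every $L^q$. By (5.6), $\mathbb EM_k^2$ tends to the coefficient of $w^k$ in $e^{C_2(w)}$. By Theorem 1, so does $\mathbb EH_k^2$.

For the cross term, repeat Section 5.2 with $s_u=0$ and with the additional factor $1+\sum_{k\ge1}w^kM_k=\mathbb E_{\boldsymbol X}\prod_i(1+wf_i)$. Gaussian integration by parts gives
$$
\mathbb E\{f_iF_i\}=\frac12\Big\langle\boldsymbol\Delta_0\boldsymbol Z_i\boldsymbol\Delta_0^{\mathsf T}-\frac{{\rm tr}\,\boldsymbol Z_i}d(\boldsymbol I+\boldsymbol\Delta),\ \mathbb E\nabla^2F_i\Big\rangle.
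$$
Count $1/d$ as a monomial of degree two. Then the exponent in (5.3) gains $w\sum_u(q_{0,t_u}(\boldsymbol\Gamma_{u0})-t_u\nu_1)+o(1)$, and the limit gains the factor $\prod_ue^{C_2(wt_u)}$.

This is the effect of shifting each limiting $\hat S_l$, $l\ge2$, by $w^l\nu_l$. In the Gaussian limit, the weight (5.12) has the same effect. Therefore, $\mathbb E\{(M_k-H_k)P\}\to0$ for every fixed polynomial $P$ in the $\hat S_l$. Taking $P=H_k$ finishes the proof. ∎

The next lemma uses Talagrand's inequality [Tal96]: for $\gamma=\mathsf N(\boldsymbol 0,v\boldsymbol I)$ and any law $\mu$, the quadratic Wasserstein distance satisfies $W_2^2(\mu,\gamma)\le2v\,{\rm KL}(\mu\|\gamma)$.

**Lemma 5.2.** *Let $F$ be a product of two uniformly bounded outputs of streaming algorithms, each with $\mathsf{ps}=o(d^2)$. For each $k\ge1$, $\mathbb E_{\mathbb Q}\{FM_k\mid\boldsymbol y\}\to0$ in probability.*

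*Proof.* Since $M_1=0$, let $k\ge2$. Fix $J$ and split the samples into $J$ consecutive blocks of nearly equal size. With probability tending to one, $\sum_i\|\boldsymbol Z_i\|^4\le Cd$ and
$$
z_j:=\frac1d\sum_{i\in\text{block }j}\|\boldsymbol Z_i\|^2\le C/J\qquad\text{for all }j\le J,
$$
with $C$ independent of $J$. Fix such labels and the random seeds. All bounds below are uniform in these choices.

Let $\Pi$ list the states of both algorithms at the end of every block in every pass. It has $o(d^2)$ bits and determines $F$. Each event $\{\Pi=\pi\}$ is a product of events on the blocks, so the blocks remain independent given $\Pi$.

*Reduction to distinct blocks.* Let $\mathcal S_d$ be the space of traceless symmetric $d\times d$ matrices, and let $\mathcal H=\mathbb R^{r\times r}\otimes\mathcal S_d$. We can write $f_i(\boldsymbol X)=\langle\boldsymbol\psi(\boldsymbol X),\boldsymbol\varphi_i\rangle$, where
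$$
\boldsymbol\varphi_i=\boldsymbol Z_i\otimes\big(\boldsymbol a_i\boldsymbol a_i^{\mathsf T}-\|\boldsymbol a_i\|^2\boldsymbol I_d/d\big).
$$
Here $\boldsymbol\psi(\boldsymbol X)$ is the projection on $\mathcal H$ of $\frac12\sum_{u,v}\boldsymbol e_u\boldsymbol e_v^{\mathsf T}\otimes\boldsymbol x_u\boldsymbol x_v^{\mathsf T}$, and the $\boldsymbol x_u$ are the columns of $\boldsymbol X$.

Put $\boldsymbol\tau=\mathbb E\boldsymbol\psi(\boldsymbol X)^{\otimes k}$. Since $|\langle\boldsymbol\psi(\boldsymbol X),\boldsymbol\psi(\boldsymbol X')\rangle|\le C(d^2\|\boldsymbol R\|^2+d)$, we have $\|\boldsymbol\tau\|^2=O(d^k)$. The $\boldsymbol\varphi_i$ are independent and centered, with covariance at most $2\|\boldsymbol Z_i\|^2d^{-2}\,{\rm Id}$.

Let $\boldsymbol h_j$ be the sum of the $\boldsymbol\varphi_i$ over block $j$, and set
$$
\tilde M_k=\sum_{j_1<\dots<j_k}\langle\boldsymbol\tau,\boldsymbol h_{j_1}\otimes\dots\otimes\boldsymbol h_{j_k}\rangle.
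$$
This omits from $M_k$ the mutually orthogonal terms having two indices in one block. Hence,
$$
\mathbb E(M_k-\tilde M_k)^2\le\|\boldsymbol\tau\|^2(2/d)^k\Big(\sum_jz_j^2\Big)\Big(\sum_jz_j\Big)^{k-2}\le C_k/J. \tag{5.13}
$$

*Conditional covariances.* Let $\boldsymbol\Sigma_j={\rm Cov}(\boldsymbol h_j)$ and $\boldsymbol\Sigma_j^\Pi={\rm Cov}(\boldsymbol h_j\mid\Pi)$. We claim that
$$
\mathbb E\|\boldsymbol\Sigma_j^\Pi-\boldsymbol\Sigma_j\|_*=o(d). \tag{5.14}
$$
The mutual information between $\boldsymbol A$ and $\Pi$ is $o(d^2)$. Apply Talagrand's inequality for each value of $\Pi$. It gives a copy $\boldsymbol A^0$ of $\boldsymbol A$, independent of $\Pi$, with $\mathbb E\|\boldsymbol A-\boldsymbol A^0\|^2=o(d)$.

Define $\boldsymbol h_j^0$ from $\boldsymbol A^0$. The variable $\beta=\|\boldsymbol A\|_{\rm op}+\|\boldsymbol A^0\|_{\rm op}$ has bounded moments and dominates each $\|\boldsymbol a_i-\boldsymbol a_i^0\|$. Thus,
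$$
\|\boldsymbol h_j-\boldsymbol h_j^0\|^2\le\beta^2\sum_i\|\boldsymbol Z_i\|^2\|\boldsymbol a_i-\boldsymbol a_i^0\|^2\le\beta^3\Big(\sum_i\|\boldsymbol Z_i\|^4\Big)^{1/2}\|\boldsymbol A-\boldsymbol A^0\|,
$$
and the right side has expectation $o(d)$.

For any two random vectors,
$$
\|{\rm Cov}(\boldsymbol h)-{\rm Cov}(\boldsymbol h^0)\|_*\le\|\boldsymbol h-\boldsymbol h^0\|_{L^2}\big(\|\boldsymbol h\|_{L^2}+\|\boldsymbol h^0\|_{L^2}\big).
$$
Apply this given $\Pi$, and then use Cauchy–Schwarz with $\mathbb E\|\boldsymbol h_j\|^2=O(d)$. This proves (5.14).

*Conditional variance.* Choose $c$ with $\boldsymbol\Sigma_j\preceq(c/d){\rm Id}$. Obtain $\boldsymbol\Sigma_j'$ from $\boldsymbol\Sigma_j^\Pi$ by capping its eigenvalues at $c/d$. The trace removed is at most $\|\boldsymbol\Sigma_j^\Pi-\boldsymbol\Sigma_j\|_*$, so (5.14) also holds for $\boldsymbol\Sigma_j'$.

The blocks are conditionally independent. Keeping only the order-$k$ terms in the conditional Hoeffding decomposition of $\tilde M_k$, we get
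$$
{\rm Var}(\tilde M_k\mid\Pi)\ge\sum_{j_1<\dots<j_k}\big\langle\boldsymbol\tau,(\boldsymbol\Sigma'_{j_1}\otimes\dots\otimes\boldsymbol\Sigma'_{j_k})\boldsymbol\tau\big\rangle. \tag{5.15}
$$
The same sum with $\boldsymbol\Sigma_j$ in place of $\boldsymbol\Sigma_j'$ equals $\mathbb E\tilde M_k^2$.

To compare the two sums, define $\boldsymbol V\succeq0$ on $\mathcal H$ by
$$
{\rm tr}(\boldsymbol V\boldsymbol N)=\langle\boldsymbol\tau,(\boldsymbol N\otimes{\rm Id}^{\otimes(k-1)})\boldsymbol\tau\rangle\qquad\text{for all }\boldsymbol N.
$$
It has trace $\|\boldsymbol\tau\|^2$ and commutes with the action of the orthogonal group $O(d)$. This action is irreducible on $\mathcal S_d$, so each eigenspace of $\boldsymbol V$ has dimension at least $\dim\mathcal S_d\asymp d^2$. It follows that $\|\boldsymbol V\|_{\rm op}=O(d^{k-2})$.

As $\boldsymbol\tau$ is symmetric, replacing one factor $\boldsymbol\Sigma_j'$ by $\boldsymbol\Sigma_j$ changes a term of (5.15) by at most
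$$
(c/d)^{k-1}\|\boldsymbol V\|_{\rm op}\|\boldsymbol\Sigma_j'-\boldsymbol\Sigma_j\|_*.
$$
By (5.14), this has expectation $o(1)$. The number of replacements is fixed, so
$$
\mathbb E\big\{\mathbb E\{\tilde M_k\mid\Pi\}^2\big\}=\mathbb E\tilde M_k^2-\mathbb E\,{\rm Var}(\tilde M_k\mid\Pi)\to0.
$$
Therefore, $\mathbb E\{F\tilde M_k\}\to0$. Use (5.13) and let $J\to\infty$. ∎

We can now finish the proof of Theorem 3. Put $H^{(N)}=1+\sum_{k=1}^NH_k$. In the Gaussian limit, the $H_k$ are orthogonal and their squared norms are the coefficients of $e^{C_2(w)}$. Since $\lambda<1$, the limit of $H^{(N)}$ converges in $L^2$, as $N\to\infty$, to the value of (5.12) at $w=1$.

Theorem 2 thus gives $\Lambda-e^{\Xi_N}H^{(N)}\to0$ in probability in the iterated limit. The two factors are asymptotically independent. After discarding a set of labels of vanishing probability, the conditional second moments of $H_1,\dots,H_N$ and $H^{(N)}$ are at most $2e^{\sigma^2}$. By uniform integrability,
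$$
\limsup_N\limsup_d\,\mathbb E_{\mathbb Q}\big|\Lambda-\min(e^{\Xi_N},c)H^{(N)}\big|\le\mathbb E\big(e^{\sigma_0\xi-\sigma_0^2/2}-c\big)_+, \tag{5.16}
$$
and the right side vanishes as $c\to\infty$.

Let $\phi$ be a streaming test with $\mathsf{ps}=o(d^2)$. Let $\tilde F\in[0,c]$ be the streaming approximation of $\min(e^{\Xi_N},c)$ constructed above. Lemmas 5.1 and 5.2, applied with $F=\phi\tilde F$, give
$$
\mathbb E_{\mathbb Q}\{\phi\tilde FH^{(N)}\}=\mathbb E_{\mathbb Q}\{\phi\tilde F\}+o(1).
$$
By (5.16), the left side approximates the power of $\phi$. Bound the right side as in (5.11), with $\tilde F$ in place of $\Lambda$. Letting $d$, $N$ and $c$ tend to infinity in this order yields $\Phi(\sigma_0-z_\alpha)$. ∎

## References

[ALS21] E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. *FOCS*, 2021.

[BCG22] C. Bordenave, D. Chafaï, D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 2022.

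[BKM+19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[BM22] D. Banerjee, Z. Ma. Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics. *Ann. Statist.*, 2022.

[CL19] H. W. Chung, J. O. Lee. Weak detection in the spiked Wigner model. arXiv:1809.10827.

[CR12] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.*, 2012.

[DH24] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.

[Dob17] E. Dobriban. Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.*, 2017.

[DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

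[DW23] P. S. Dey, Q. Wu. Mean field spin glass models under weak external field. *Comm. Math. Phys.*, 2023.

[EJ18] A. El Alaoui, M. I. Jordan. Detection limits in the high-dimensional spiked rectangular model. *COLT*, 2018.

[EKJ20] A. El Alaoui, F. Krzakala, M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 2020.

[GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[ITV10] Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.*, 2010.

[Jan95] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 1995.

[KMP26] F. Krzakala, P. Mergny, V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.

[LAL19] W. Luo, W. Alghamdi, Y. M. Lu. Optimal spectral initialization for signal recovery with applications to phase retrieval. *IEEE Trans. Signal Process.*, 2019.

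[LL20] Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference*, 2020.

[MKLZ22] A. Maillard, F. Krzakala, Y. M. Lu, L. Zdeborová. Construction of optimal spectral methods in phase retrieval. *Mathematical and Scientific Machine Learning*, 2022.

[MM19] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.

[MSS25] E. Mossel, A. Sly, Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. *STOC*, 2025.

[MST26] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[MTV22] M. Mondelli, C. Thrampoulidis, R. Venkataramanan. Optimal combination of linear and spectral estimators for generalized linear models. *Found. Comput. Math.*, 2022. arXiv:2008.03326.

[MW25] A. Moitra, A. S. Wein. Precise error rates for computationally efficient testing. *Ann. Statist.*, 2025.

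[OMH13] A. Onatski, M. J. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 2013.

[OWD26] Optimal weak detection in non-Gaussian spiked random matrix models via joint linear spectral and entrywise statistics. arXiv:2612.27413.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[TDD+24] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

[Vid12] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.

## A Proof of Corollary 3.1

Here $r=1$ and we work under $\mathbb Q$. Let $D_k$ be the second moment of a principal $k\times k$ minor of $\boldsymbol W$.

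**Lemma A.1.** *There is a universal constant $C$ such that $D_k\le C(k+1)^4\,k!/d^k$ for all $k$ and $d$. The same bound holds for a $k\times k$ minor whose row and column sets differ in one element.*

*Proof.* Write $(d)_j=d(d-1)\cdots(d-j+1)$. Let $g_I$ be the Gram determinant of the rows of $\boldsymbol A$ indexed by $I$. A principal minor equals $\sum_{I\subseteq[k]}(-1)^{k-|I|}g_I$.

Suppose that $|I\cap I'|=j\le d$. Apply Gram–Schmidt to the common rows first, so that both determinants become products of chi-square variables. This gives
$$
\mathbb E\{g_Ig_{I'}\}=\frac{(d)_{|I|}(d)_{|I'|}}{d^{|I|+|I'|}}\cdot\frac{(d+2)_j}{(d)_j}.
$$
If $j>d$, the expectation is zero. By the Chu–Vandermonde identity,
$$
\frac{(d+2)_j}{(d)_j}=\sum_{i\le j}\binom ji\frac{(i+1)!}{(d)_i}.
$$
View this as a sum over the $i$-element subsets of $I\cap I'$, and then sum over $I,I'$. With $l=k-i$, we obtain
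$$
D_k=\frac{k!}{d^k}\sum_{i\le\min(k,d)}(i+1)\,e_i,\qquad e_i=\frac{(d)_i}{d^i}\cdot\frac{d^l}{l!}\,P_l(d-i)^2,
$$
where the Charlier polynomials $P_l$ are defined by $\sum_lP_l(x)z^l/l!=e^{-z}(1+z/d)^x$.

If $\xi$ is Poisson with mean $d$, this generating function gives $\mathbb EP_l(\xi)^2=l!/d^l$. Moreover, $(d)_i/d^i=\Pr(\xi=d-i)/\Pr(\xi=d)$. Hence, $e_i\le1/\Pr(\xi=d)\le C\sqrt d$, which suffices when $k^3>d$.

When $k^3\le d$, use $|1+u|\le e^{{\rm Re}\,u+|u|^2/2}$ and Cauchy's estimate on $|z|=\sqrt{ld}$. For $l\ge1$, this yields
$$
e_i\le l!\,(e/l)^l\,e^{2i\sqrt{l/d}}\le C\sqrt l,
$$
and $e_i\le1$ for $l=0$. The first claim follows.

For the second claim, let $\boldsymbol N$ be the adjugate of a principal submatrix of $\boldsymbol W$ of size $k+1$. Its law is invariant under orthogonal conjugation. Also, $N_{12}$ is half the difference of two diagonal entries in a rotated basis. Thus, $\mathbb EN_{12}^2\le\mathbb EN_{11}^2=D_k$. ∎

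Consider the polynomials
$$
u(t)=\det(\boldsymbol I-t\boldsymbol Z\boldsymbol W),\qquad v(t)=u(t)\,\boldsymbol m^{\mathsf T}\boldsymbol W(\boldsymbol I-t\boldsymbol Z\boldsymbol W)^{-1}\boldsymbol m.
$$
Put $Z_I=\prod_{i\in I}Z_i$. Expanding $\det(\boldsymbol I-(t\boldsymbol Z+\epsilon\boldsymbol m\boldsymbol m^{\mathsf T})\boldsymbol W)=u(t)-\epsilon v(t)$ by the Cauchy–Binet formula, we find the coefficients
$$
u_k=(-1)^k\sum_{|I|=k}Z_I\det\boldsymbol W_{I,I},\qquad v_k=\sum_{|I|=k}\sum_{i,j\notin I}\pm\,m_im_jZ_I\det\boldsymbol W_{I\cup\{i\},I\cup\{j\}}.
$$

The pairs $(m_i,Z_i)$ are i.i.d., centered and independent of $\boldsymbol W$. So the terms of $u_k$ are orthogonal. With $\lambda_d=n\mathbb EZ_1^2/d$, Lemma A.1 gives $\mathbb Eu_k^2\le C(k+1)^4\lambda_d^k$.

In $v_k$, terms with $i\ne j$ are orthogonal unless they have the same set $I\cup\{i,j\}$, and at most $(k+2)^2$ terms share a set. For $i=j$, split $m_i^2$ into its mean and its centered part. Treat the centered part by orthogonality as before, and the mean by the triangle inequality over $i$. Altogether,
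$$
\mathbb Ev_k^2\le C(k+2)^2\big((n\mathbb Em_1^2)^2+n\mathbb Em_1^4\big)\binom nk(\mathbb EZ_1^2)^kD_{k+1}\le C'(k+2)^7\lambda_d^k.
$$
By Montel's theorem, $u$ and $v$ are therefore tight as random analytic functions on the disc $|t|<\lambda^{-1/2}$, which contains $t=1$.

Take a subsequential limit in law of $(\bar Z,u,v)$. The statistics $S_k,L_k$ are polynomials in the coefficients of $u,v$, so they converge jointly with it. By Section 5.2, their limits $S_k^\infty,L_k^\infty$ are the coefficients of $B+\mathcal N$. By (5.7) and the formulas for $\nu_k,\omega_k$, both series $\sum t^kS_k^\infty$ and $\sum t^kL_k^\infty$ converge almost surely on the disc. Comparing Taylor coefficients, the limits of $u$ and $v$ satisfy
$$
u^\infty(t)=\exp\Big(-2\sum_kt^kS_k^\infty\Big),\qquad v^\infty(t)=2u^\infty(t)\sum_kt^kL_k^\infty.
$$
In particular, $u^\infty(1)>0$, and
$$
-\tfrac12\log|u(1)|+\frac{v(1)}{2u(1)}-T_N\to0 \tag{A.1}
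$$
in probability in the iterated limit.

Finally, $1+Z_i=\mathbb E\{G^2\mid Y=y_i\}>0$ almost surely. Sylvester's and Woodbury's identities give
$$
u(1)=\det(\boldsymbol I_d-\boldsymbol D_n)\prod_i(1+Z_i),\qquad \frac{v(1)}{u(1)}=\boldsymbol b^{\mathsf T}(\boldsymbol I_d-\boldsymbol D_n)^{-1}\boldsymbol b-\sum_i\frac{m_i^2}{1+Z_i}.
$$
Combining this with (A.1) and Theorem 2 proves the approximation under $\mathbb Q$, with
$$
c_d(\boldsymbol y)=\frac12\sum_i\Big(\log(1+Z_i)+\frac{m_i^2}{1+Z_i}\Big)+B(1,1)+\frac{\sigma^2}2.
$$
Contiguity transfers it to $\mathbb P$. Since Theorem 1 holds conditionally on $\boldsymbol y$, the conditional null quantile of $T-c_d(\boldsymbol y)$ tends to $\sigma z_\alpha-\sigma^2/2$ in probability. The formula for the power follows. ∎

## B Proofs of Proposition 3.3 and Lemma 4.1

*Proof of Proposition 3.3.* Expand $f$ in Hermite polynomials of $\boldsymbol A$. The square of the supremum equals $\mathbb E_{\pi_d\otimes\pi_d}\sum_{k\le D}\gamma_k(\boldsymbol R)$, where $\gamma_k(\boldsymbol R)$ is the coefficient of $s^k$ in $\Psi(s\boldsymbol R)^n$. With $\boldsymbol\Gamma=\sqrt d\boldsymbol R$, these coefficients are bounded in absolute value by those of
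$$
\exp\Big(s\|\boldsymbol K_d\|\|\boldsymbol\Gamma\|+\frac{s^2}2\|\mathcal F_d\|_{\rm op}\|\boldsymbol\Gamma\|^2+n\sum_{k\ge3}(sr\|\boldsymbol R\|)^k\Big). \tag{B.1}
$$

Fix a small $\epsilon>0$. On $\{\|\boldsymbol R\|\le\epsilon\}$, the value of (B.1) at $s=1$ is uniformly integrable by (A2). For bounded $\boldsymbol\Gamma$, $\Psi(s\boldsymbol R)^n$ converges to $e^{q_{s,s^2}(\boldsymbol\Gamma)}$ locally uniformly in $s\in\mathbb C$. Since $D\to\infty$, this event contributes $e^{\sigma^2}+o(1)$.

The complementary event has probability at most $Ce^{-cd}$ for some $c>0$. Evaluating (B.1) at a small fixed $s>0$ bounds its contribution by
$$
Cs^{-D}\exp\big(O(\sqrt d)+Cs^2d-cd\big),
$$
which tends to zero because $D=o(d)$. ∎

*Proof of Lemma 4.1.* Work in the smoothed model of Section 5.3. Let $\chi$ be the posterior probability that two samples have $|R|>\epsilon$. By Cauchy–Schwarz and (5.8),
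$$
(\mathbb E_{\mathbb P^\rho}\chi)^2\le\mathbb E_{\mathbb Q}\{\Lambda_\rho^2\chi\}\le C\sqrt d\int_\epsilon^1\Psi(x)^n(1-x^2)^{(d-3)/2}\,{\rm d}x.
$$
The coefficients of $\Psi$ lie in $[0,1]$, so $\Psi(x)\le2/(1-x^2)$. This makes the right side vanish when $n=o(d)$.

If $n/d\to\delta<1/2$, the same bound handles $x\ge1-\eta$ for a small $\eta>0$. On $[\epsilon,1-\eta]$, the odd coefficients tend to zero, so $\Psi(x)\le(1+o(1))/(1-x^2)$ uniformly. The right side again vanishes.

These bounds are uniform in $\rho$, so the supremum in Definition 2.1 tends to zero uniformly over the smoothed models. For fixed $d$, that supremum can be restricted to continuous estimators. Letting $\rho\to1$ gives the claim for the original model. ∎
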